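\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{problem}[lemma]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hp}{\widehat{\varphi}}
\newcommand{\rr}{\mathbf{r}}
\DeclareMathOperator{\tr}{tr}

\title{Smallest samples for maximum likelihood estimation\\ in random log-linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
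\noindent
We study the least size of a sample for which the maximum likelihood estimator exists in a hierarchical log-linear model for $k$ binary variables. Suppose that each interaction of a fixed order $q\ge2$ is included independently with the same probability, and that their expected number is $m\ge k$. We prove that, with high probability and up to a power of $\log k$, the least sample size equals $\max_{1\le t\le q/2}\min\{k^t,m/k^t\}$. In particular, its exponent stays constant while $m$ grows from $k^{2t}$ to $k^{2t+1}$. The upper bound comes from a new inequality for non-negative polynomials which vanish on level sets. The inequality also shows that in every binary hierarchical model of order at most five with $m$ parameters, the estimator exists for some sample of size $O(\sqrt m\log^2m)$.
\end{abstract}

{\small\textbf{Key words:} maximum likelihood, log-linear model, set of uniqueness, level sets, random hypergraph.

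\textbf{Mathematics Subject Classification (2020):} 62F10, 62H17, 05C80, 05D40.}

\section{Introduction}

In a discrete exponential family, the maximum likelihood estimator (MLE) exists exactly when the observed sufficient statistic lies in the relative interior of its convex support~\cite{BN}. For log-linear models with many variables and few observations this condition often fails, see Fienberg and Rinaldo~\cite{FR} and Wang, Rauh and Massam~\cite{WRM}. Bogdan, Bosy and Skalski~\cite{BBS} restated it in terms of sets of uniqueness for a cone of non-negative functions. The smallest such set gives the number of observations below which no sample, however well chosen, has an MLE.

Skalski and Stroi\'nski~\cite{SS} studied this number for the model with all interactions of order at most $q$ among $k$ binary variables. They showed that $O(k^{\lfloor q/2\rfloor})$ points suffice, using level sets, that is, unions of Hamming spheres. The order is optimal by the argument behind Rao's bound~\cite{Rao}, see also~\cite{ABFR}: on fewer than $\dim\B^k_{\lfloor q/2\rfloor}$ points, some non-zero polynomial of degree at most $\lfloor q/2\rfloor$ vanishes, and so does its square. For $q=2$ this remark already gives the value $k+1$ conjectured in~\cite{SS}. Models used in practice keep only some of the interactions. For them \cite{SS} gives the same upper bound, and the argument with squares requires all interactions on a large set of variables.

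In this paper we find the least sample size of a typical model, for every fixed order and up to logarithmic factors. Suppose that each interaction of order $q$ is included independently with the same probability, together with the lower-order terms that it contains. Let $m\ge k$ be the expected number of included interactions. Theorem~\ref{thm:main} states that, with high probability, the least sample size lies between $c_qN/\log k$ and $C_qN\log^5k$, where
\begin{equation}\label{eq:N}
N=N_q(k,m):=\max_{1\le t\le q/2}\ \min\Big\{k^t,\frac{m}{k^t}\Big\}.
\end{equation}
For $m=k^\gamma$ with $1\le\gamma<q$, the exponent of $N$ does not depend on $q$, and its graph is a staircase:
\[
\begin{array}{c|c|c|c|c|c|c}
\gamma & [1,2] & [2,3] & [3,4] & [4,5] & [5,6] & \cdots\\ \hline
\log N/\log k & \gamma-1 & 1 & \gamma-2 & 2 & \gamma-3 & \cdots
\end{array}
\]
For example, a model with $k^3$ random four-way interactions has an MLE for some sample of size $k\log^{O(1)}k$. Both the level sets of~\cite{SS} and the usual greedy construction of a regular fractional design (Lemma~\ref{lem:greedy}) use of the order of $k^2$ points for this model. All our results concern the best possible sample, and not a sample drawn at random.

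The closest earlier results concern pairwise models. Gross and Sullivant~\cite{GS} bounded the least sample size of a Gaussian graphical model by the chromatic number, see also~\cite{BDG}. Lauritzen, Uhler and Zwiernik~\cite{LUZ} treated totally positive binary models. Chen and Zhang~\cite{CZ} recently proved the conjecture of Kwan and Wigderson~\cite{KW} that every weighted adjacency matrix of $G(k,1/2)$ has $\Omega(k/\log k)$ non-negative eigenvalues, with high probability. This implies our lower bound for $q=2$ and inclusion probability $1/2$. In general we need a version for sparse graphs with dependent edges, which we prove by the entropic descent method of Burstein, Iosevich and Krause~\cite{BIK}. The main new contribution is the matching upper bound. It is deduced from two deterministic results, Theorems~\ref{thm:A} and~\ref{thm:B}.

Section~\ref{sec:level} contains the inequality for level sets and the construction of small samples. In Section~\ref{sec:extr} we state the remaining bounds and derive the main theorem. The longer proofs are collected in Section~\ref{sec:proofs}.

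\subsection{Discrete exponential families}

Let $[k]=\{1,\dots,k\}$ and $\X=\{-1,+1\}^k$. Let $\B\subset\R^{\X}$ be a linear space containing the constants, and let $\B_+=\{\varphi\in\B:\varphi\ge0\}$. The exponential family $e(\B)$ consists of the distributions on $\X$ proportional to $e^{\varphi}$, $\varphi\in\B$.

\begin{definition}[\cite{BBS}]
A set $U\subset\X$ is a set of uniqueness for $\B_+$ if no non-zero $\varphi\in\B_+$ vanishes on $U$.
\end{definition}

\begin{theorem}[{\cite[Theorem 2.2]{BBS}}]\label{thm:BBS}
The MLE for $e(\B)$ and a sample $x_1,\dots,x_n$ exists if and only if $\{x_1,\dots,x_n\}$ is a set of uniqueness for $\B_+$.
\end{theorem}

When the MLE exists, it has full support. By the likelihood equations, it gives each function in $\B$ the same expectation as the empirical distribution does.

\subsection{Walsh functions and hierarchical models}

For $F\subset[k]$ let $w_F(x)=\prod_{i\in F}x_i$. Every $\varphi\in\R^\X$ has a unique expansion $\varphi=\sum_F\hp(F)w_F$, and $\hp(\emptyset)$ is its mean over $\X$. Thus a non-negative $\varphi$ is zero if and only if $\hp(\emptyset)=0$. The span of all $w_F$ with $|F|\le q$ is denoted by $\B^k_q$.

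A \emph{complex} is a non-empty family $\Delta$ of subsets of $[k]$ closed under taking subsets. Its members are called \emph{faces}, and its \emph{order} is the largest size of a face. The hierarchical model of $\Delta$ is $e(\B(\Delta))$, where
\[
\B(\Delta)=\mathrm{Lin}\{w_F:F\in\Delta\}.
\]
Complexes of order two give the Ising models on graphs. We write $u(\Delta)$ for the size of the smallest set of uniqueness for $\B(\Delta)_+$. By Theorem~\ref{thm:BBS}, this is the least size of a sample for which the MLE exists.

\begin{remark}\label{rem:avg}
Let $G$ be a subgroup of $\X$ under coordinatewise multiplication. Let $\varphi\ge0$ vanish on a $G$-invariant set $U$. The function $x\mapsto|G|^{-1}\sum_{g\in G}\varphi(gx)$ is non-negative, vanishes on $U$ and has the same mean as $\varphi$. It retains exactly those terms $\hp(F)w_F$ for which $w_F\equiv1$ on $G$. In particular, to prove that a set $U=-U$ is of uniqueness, it is enough to consider even functions.
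\end{remark}

\subsection{Random models}

Fix $q\ge2$ and let $k\le m\le\binom kq$. Choose each $q$-element subset of $[k]$ independently with probability $p=m/\binom kq$. We denote by $\Delta_q(k,m)$ the smallest complex containing the chosen sets and all singletons.

Logarithms are natural unless a base is shown. Positive constants such as $c_q$, $C_q$ and $C_t$ depend only on their index and may change from line to line.

\section{Level sets}\label{sec:level}

\subsection{Sums over level sets}

For $z\in\X$ and $T\subset[k]$, let $z\oplus T$ be the point obtained from $z$ by changing the signs of the coordinates in $T$. We use the level sets
\[
W_{\le j}(z)=\{z\oplus T:|T|\le j\}.
\]
For $k\ge2$ we have $|W_{\le j}(z)|\le2k^j$. Since $(-1)^{|F\cap T|}=\sum_{S\subset F\cap T}(-2)^{|S|}$, every $\varphi$ satisfies
\begin{equation}\label{eq:psi}
\varphi(z\oplus T)=\sum_{S\subset T}\psi_z(S),\qquad\text{where}\qquad
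\psi_z(S)=(-2)^{|S|}\sum_{F\supset S}\hp(F)w_F(z).
\end{equation}
If $\varphi$ vanishes on $W_{\le t-1}(z)$, then induction on $|S|$ gives
\begin{equation}\label{eq:low}
\psi_z(S)=0\quad\text{for }|S|<t,\qquad\qquad\psi_z(S)=\varphi(z\oplus S)\quad\text{for }|S|=t.
\end{equation}

\begin{lemma}\label{lem:sum}
Let $t\ge1$ and $k\ge2t$. If $\varphi\in\B^k_{2t}$ is even and vanishes on $W_{\le t-1}(z)$, then
\[
\sum_{|S|=t}\varphi(z\oplus S)=4^t\,\hp(\emptyset).
\]
\end{lemma}

\begin{proof}
The polynomial $P(\rho)=\sum_F\hp(F)w_F(z)\rho^{|F|}$ is even and has degree at most $2t$. Moreover,
\[
\frac{P^{(j)}(1)}{j!}=\sum_F\binom{|F|}{j}\hp(F)w_F(z)=(-2)^{-j}\sum_{|S|=j}\psi_z(S).
\]
By \eqref{eq:low}, $P$ has a zero of order at least $t$ at $1$, and hence also at $-1$. Therefore $P(\rho)=\hp(\emptyset)(1-\rho^2)^t$, and $P^{(t)}(1)/t!=(-2)^t\hp(\emptyset)$. Compare this with the display for $j=t$.
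\end{proof}

Together with Remark~\ref{rem:avg}, this recovers the upper bound of Skalski and Stroi\'nski.

\begin{corollary}[cf.~{\cite[Theorem 3.6]{SS}}]\label{cor:SS}
Let $t\ge1$ and $k\ge2t$. The set $W_{\le t}(z)\cup W_{\le t}(-z)$, which has at most $4k^t$ points, is of uniqueness for $(\B^k_{2t+1})_+$.
\end{corollary}

\subsection{Saving one level}

Our aim is to avoid the outer level in Corollary~\ref{cor:SS}, which contains almost all the points. By Lemma~\ref{lem:sum}, the values of $\varphi$ on that level add up to a constant multiple of the mean. The next lemma shows that, after an average over the centre $z$, these values also control the individual coefficients of degree $2t$.

For a colouring $c:[k]\to[2t]$, let $Z_c$ be the set of $z\in\X$ which are constant on each colour class. Thus $|Z_c|\le4^t$. We call a set \emph{rainbow} if its elements have distinct colours.

\begin{lemma}\label{lem:local}
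Let $\varphi\in(\B^k_{2t})_+$ vanish on $W_{\le t-1}(z)$ for every $z\in Z_c$. Put $h_c(S)=|Z_c|^{-1}\sum_{z\in Z_c}\varphi(z\oplus S)$. Then every rainbow set $F$ with $|F|=2t$ satisfies
\[
|\hp(F)|\le2^{-t}\sum_{S\subset F,\ |S|=t}h_c(S).
\]
\end{lemma}

\begin{proof}
Let $z\in Z_c$. Since $\varphi$ has degree at most $2t$, M\"obius inversion of \eqref{eq:psi} gives
\[
4^t\hp(F)w_F(z)=\psi_z(F)=\sum_{T\subset F}(-1)^{|F\setminus T|}\varphi(z\oplus T).
\]
As $\varphi\ge0$, we obtain
\begin{equation}\label{eq:tri}
4^t|\hp(F)|\le\sum_{T\subset F}\varphi(z\oplus T)=\sum_{S\subset F}2^{2t-|S|}\psi_z(S).
\end{equation}
We average \eqref{eq:tri} over $z\in Z_c$. By \eqref{eq:low}, the terms with $|S|<t$ vanish, and each term with $|S|=t$ has average $2^th_c(S)$.

Let $|S|>t$, and let $F'\supset S$ have at most $2t$ elements. Since $S$ is rainbow, $F'$ carries at least $t+1$ colours, so one of them occurs in $F'$ exactly once. Hence $w_{F'}$ has average zero on $Z_c$. By \eqref{eq:psi}, so does $\psi_z(S)$, and the claim follows.
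\end{proof}

We also need a small design which is exact in low degrees and nearly exact on prescribed terms of degree $2t$. For a probability measure $\mu$ on $\X$, we write $\mu(\varphi)$ for the expectation of $\varphi$. The following lemma is proved in Section~\ref{sec:other}.

\begin{lemma}\label{lem:design}
Let $t\ge1$, $k\ge2t$, $D\ge1$ and $0<\varepsilon<1$. Let $\mathcal F$ be a family of $2t$-element subsets of $[k]$. There is a probability measure $\mu$, supported on at most $C_t\varepsilon^{-2}(k^{t-1}+D)\log^2k$ points, such that:
\begin{enumerate}
\item $\mu(w_F)=0$ whenever $1\le|F|\le2t-2$;
\item $\sum_{F\in\mathcal F,\,F\supset S}|\mu(w_F)|\le\varepsilon$ for every $t$-element set $S$ contained in at most $D$ members of $\mathcal F$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:A}
Let $t\ge1$, $k\ge2t$ and $D\ge1$, and let $\Delta$ be a complex of order at most $2t+1$. Suppose that, with at most $D$ exceptions, every $t$-element set is contained in at most $D$ faces of size $2t$. Then
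\[
u(\Delta)\le C_t\,(k^{t-1}+D)\log^2k.
\]
\end{theorem}

\begin{proof}
We first choose colourings, as in colour coding~\cite{AYZ}. A uniformly random colouring makes a given $2t$-element set rainbow with probability $\theta=(2t)!/(2t)^{2t}$. By the Chernoff bound and a union bound, there are colourings $c_1,\dots,c_s$ with $s\le C_t\log k$ such that every $2t$-element set is rainbow for at least $\theta s/2$ of them.

Let $\mathcal F$ be the family of faces of size $2t$, and take $\mu$ from Lemma~\ref{lem:design} with $\varepsilon=\theta2^{-t-2}$. Let $U$ consist of the following points and their negatives:
\begin{itemize}
\item the level sets $W_{\le t-1}(z)$, for $z\in Z_{c_1}\cup\dots\cup Z_{c_s}$;
\item the points $z\oplus S$, for the same $z$ and all exceptional sets $S$;
\item the support of $\mu$.
\end{itemize}
The size of $U$ is within the stated bound.

Let $\varphi\in\B(\Delta)_+$ vanish on $U$. By Remark~\ref{rem:avg} we may assume that $\varphi$ is even, so that $\varphi\in\B^k_{2t}$. Put $h=s^{-1}\sum_ih_{c_i}$. Then $h\ge0$, and $h(S)=0$ for exceptional $S$. Lemmas~\ref{lem:sum} and~\ref{lem:local} give
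\[
\sum_{|S|=t}h(S)=4^t\hp(\emptyset)\qquad\text{and}\qquad|\hp(F)|\le\frac{2^{1-t}}{\theta}\sum_{S\subset F,\ |S|=t}h(S)\quad\text{for }F\in\mathcal F.
\]
By evenness and the first property of $\mu$,
\[
0=\mu(\varphi)=\hp(\emptyset)+\sum_{F\in\mathcal F}\hp(F)\mu(w_F).
\]
The second property of $\mu$ now yields
\[
\hp(\emptyset)\le\frac{2^{1-t}}{\theta}\sum_{|S|=t}h(S)\sum_{F\in\mathcal F,\,F\supset S}|\mu(w_F)|
\le\frac{2^{1-t}}{\theta}\,\varepsilon\,4^t\,\hp(\emptyset)=\frac12\hp(\emptyset).
\]
Thus $\hp(\emptyset)=0$ and $\varphi=0$.
\end{proof}

For low orders we obtain a bound in terms of the number of parameters alone.

\begin{corollary}\label{cor:sqrt}
Let $\Delta$ be a complex of order at most five with $m\ge2$ faces. Then $u(\Delta)\le C\sqrt m\log^2m$, where $C$ is an absolute constant.
\end{corollary}

\begin{proof}
The faces of size two form a graph with at most $m$ edges. It has a proper colouring $c:[k]\to[r]$ with $r=\lfloor\sqrt{2m}\rfloor+2\ge4$. The colouring is injective on each face. Hence the substitution $x_i=y_{c(i)}$ preserves means and maps $\B(\Delta)_+$ into $\B(\Delta')_+$, where $\Delta'=\{c(F):F\in\Delta\}$. It follows that $u(\Delta)\le u(\Delta')$. At most $\sqrt{6m}$ pairs lie in more than $\sqrt{6m}$ faces of $\Delta'$ of size four. Apply Theorem~\ref{thm:A} to $\Delta'$ with $t=2$ and $D=\sqrt{6m}$.
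\end{proof}

The Ising model on the complete graph shows that the exponent $1/2$ cannot be lowered.

\section{Extremal properties}\label{sec:extr}

\subsection{Upper bounds for arbitrary order}

For very sparse models, the standard greedy construction of a regular fractional design is enough.

\begin{lemma}\label{lem:greedy}
If every element of $[k]$ lies in at most $d\ge1$ faces of $\Delta$, then $u(\Delta)\le2d$.
\end{lemma}

\begin{proof}
Take $b$ with $d<2^b\le2d$. Choose $\lambda_1,\dots,\lambda_k\in\F_2^b$ successively so that $\sum_{i\in F}\lambda_i\ne0$ for every non-empty face $F$. This is possible because each face with largest element $i$ forbids one value of $\lambda_i$. The average of $\varphi\in\B(\Delta)$ over the points $\big((-1)^{\langle a,\lambda_i\rangle}\big)_{i\in[k]}$, $a\in\F_2^b$, equals $\hp(\emptyset)$. So these points form a set of uniqueness.
\end{proof}

Theorem~\ref{thm:A} requires the order to be at most $2t+1$. The next result, proved in Section~\ref{sec:proofB}, allows interactions of any fixed order, provided that they are sparse.

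\begin{theorem}\label{thm:B}
Let $2\le t\le q/2$ and $k\ge q$, and let $\Delta$ be a complex of order at most $q$. Suppose that every set of size $2t-1$ is contained in at most $D\ge1$ faces of size $2t$, and that every set of size $2t$ is contained in at most $L\ge1$ faces. Then
\[
u(\Delta)\le C_q\,k^{t-1}D\,(L+\log k)\log^3k.
\]
\end{theorem}

\subsection{Lower bounds}

For $1\le t<k$, let $G_t(\Delta)$ be the graph whose vertices are the $t$-element subsets of $[k]$, with distinct $S,S'$ adjacent when $S\cup S'\in\Delta$. Graphs of this kind are standard in the refutation of random constraint satisfaction problems, see e.g.~\cite{AOW}. A \emph{correlation matrix} is a real positive semidefinite matrix with unit diagonal, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

The following two lemmas are proved in Section~\ref{sec:prooflower}. The first shows that a small set of uniqueness produces two distant correlation matrices which agree on all edges. The second shows that a random graph admits no such pair.

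\begin{lemma}\label{lem:far}
Let $K=\binom kt$. There are correlation matrices $\Sigma,\Sigma'$, indexed by the vertices of $G_t(\Delta)$ and equal on its edges, such that
\[
\|\Sigma-\Sigma'\|_{\mathrm F}^2\ge\frac{K^2}{u(\Delta)}-K.
\]
\end{lemma}

\begin{lemma}\label{lem:near}
Let $E$ be the edge set of a random graph on $K\ge2$ vertices, and let $\beta>0$. Suppose that $\mathbb P(E\cap\cT=\emptyset)\le e^{-\beta|\cT|}$ for every set $\cT$ of pairs of vertices. Then, with probability at least $1-e^{-K}$, all correlation matrices $\Sigma,\Sigma'$ which are equal on $E$ satisfy
\[
\|\Sigma-\Sigma'\|_{\mathrm F}^2\le C\beta^{-1}K\log K,
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proposition}\label{prop:lower}
Let $1\le t\le q/2$ and $k\le m\le\binom kq$. With probability at least $1-e^{-k}$,
\[
u(\Delta_q(k,m))\ge c_q\min\Big\{k^t,\frac{m}{k^t\log k}\Big\}.
\]
\end{proposition}

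\begin{proof}
Let $\cT$ be a set of pairs $\{S,S'\}$ of $t$-element sets. Each union $S\cup S'$ is contained in at least $\binom{k-2t}{q-2t}$ sets of size $q$. Each set of size $q$ contains $S\cup S'$ for at most $4^q$ pairs. If $\cT$ contains no edge of $G_t(\Delta_q(k,m))$, then none of these sets was chosen. So the assumption of Lemma~\ref{lem:near} holds with
\[
\beta=4^{-q}p\binom{k-2t}{q-2t}=4^{-q}m\binom{q}{2t}\Big/\binom{k}{2t}\ge4^{-q}\frac{m}{k^{2t}}.
\]
Put $K=\binom kt\ge k$. With probability at least $1-e^{-K}$, Lemmas~\ref{lem:far} and~\ref{lem:near} give
\[
u(\Delta_q(k,m))\ge\frac{K}{1+C\beta^{-1}\log K}.
\]
It remains to use $(k/t)^t\le K\le k^t$.
\end{proof}

\subsection{The least sample size of a random model}

\begin{theorem}\label{thm:main}
For every $q\ge2$ there are constants $c_q$, $C_q$ and $k_q$ with the following property. Let $k\ge k_q$ and $k\le m\le\binom kq$, and let $N$ be given by \eqref{eq:N}. Then, with probability at least $1-1/k$,
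\[
c_q\frac{N}{\log k}\le u(\Delta_q(k,m))\le C_qN\log^5k.
\]
\end{theorem}

\begin{proof}
The lower bound follows from Proposition~\ref{prop:lower}, applied to every $t\le q/2$.

Let $1\le j\le q$. The number of chosen sets containing a given $j$-element set is binomial with mean at most $C_qm/k^j$. Each chosen set has $2^q$ subsets. By the Chernoff bound, with probability at least $1-k^{-2}$, for all $j$ simultaneously,
\begin{equation}\label{eq:deg}
\text{every $j$-element set lies in at most }C_q\big(m/k^j+\log k\big)\text{ faces}.
\end{equation}
We assume \eqref{eq:deg} and distinguish three cases.
\begin{enumerate}
\item Let $m\le k^2$. Then $N\ge m/k\ge1$, and Lemma~\ref{lem:greedy} gives the bound $C_qN\log k$.
\item Let $k^{2t-2}<m\le k^{2t}$, where $2\le t\le q/2$. Then $N\ge\max\{k^{t-1},m/k^t\}$. Theorem~\ref{thm:B} applies with $D=C_q(m/k^{2t-1}+\log k)$ and $L=C_q\log k$. It gives the bound
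\[
C_q\big(m/k^t+k^{t-1}\log k\big)\log^4k\le C_qN\log^5k.
\]
\item Let $m>k^{2t}$, where $t=\lfloor q/2\rfloor$. Then $N=k^t$, and Corollary~\ref{cor:SS} gives the bound $4N$.
\end{enumerate}
The total probability of failure is at most $qe^{-k}+k^{-2}$, which is below $1/k$ for large $k$.
\end{proof}

Since $N\le\sqrt m$, the square-root bound of Corollary~\ref{cor:sqrt} holds for random models of every fixed order, up to logarithmic factors. We have not determined the correct power of the logarithm in Theorem~\ref{thm:main}. We also leave open the following question.

\begin{problem}
Let $q\ge6$. Is $u(\Delta)\le C_q|\Delta|^{1/2}(\log|\Delta|)^{C_q}$ for every complex $\Delta$ of order $q$?
\end{problem}

\section{Proofs}\label{sec:proofs}

\subsection{Interactions of higher order}\label{sec:proofB}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
We eliminate the large faces in unions of blocks of growing length. The faces eliminated at one scale lower the degree at the next scale far enough for Theorem~\ref{thm:A} to apply.

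\emph{Step 1: base points.} There is a set $Z\subset\X$, with $|Z|\le C_q(L+\log k)$, such that for every set $T$ of size $2t$, the functions
\begin{equation}\label{eq:star}
\{w_F:F\in\Delta,\ F\supset T\}
\end{equation}
are linearly independent on $Z$.

To see this, recall that a non-zero function in $\B^k_q$ is non-zero on at least a $2^{-q}$ fraction of $\X$. Indeed, it remains non-zero however we fix the variables outside a monomial of maximal degree. Draw independent uniform points, and consider the functions in the span of \eqref{eq:star} which vanish at all points drawn so far. As long as this subspace is non-zero, the next point lowers its dimension with probability at least $2^{-q}$. The initial dimension is at most $L$. The Chernoff bound and a union bound over $T$ give the required set $Z$.

Let $X\subset[k]$. Suppose that $\varphi\in\B(\Delta)$ vanishes at every point which agrees outside $X$ with some $z\in Z$. Comparing coefficients in the variables from $X$, we get
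\[
\sum_{F:\,F\cap X=T}\hp(F)w_F(z)=0\qquad\text{for all }T\subset X\text{ and }z\in Z.
\]
If $|T|\ge2t$, then the faces in this sum contain a common set of size $2t$. By the choice of $Z$,
\begin{equation}\label{eq:kill}
\hp(F)=0\qquad\text{whenever }|F\cap X|\ge2t.
\end{equation}

\emph{Step 2: one elimination.} Let $X$ be a union of at most $2t$ disjoint blocks. Call a subset of $X$ \emph{even} if it meets each block in an even number of elements. We construct a set $U_X\subset\X$, depending on the blocks, with
\begin{equation}\label{eq:UX}
|U_X|\le C_q\,|Z|\,|X|^{t-1}D\log^2k.
\end{equation}
It will have the following property. If $\varphi\in\B(\Delta)_+$ vanishes on $U_X$ and
\begin{equation}\label{eq:hyp}
\hp(F)=0\qquad\text{whenever $F\cap X$ is even and }|F\cap X|>2t,
\end{equation}
then \eqref{eq:kill} holds.

For $|X|<2t$ we take $U_X=\emptyset$. Otherwise let $\Delta_X=\{T\in\Delta:T\subset X,\ |T|\le2t\}$. Each $t$-element set lies in at most $|X|^{t-1}D$ faces of $\Delta_X$ of size $2t$. Theorem~\ref{thm:A} gives a set of uniqueness $U'\subset\{-1,+1\}^X$ for $\B(\Delta_X)_+$, with at most $C_q|X|^{t-1}D\log^2k$ points. Let $G$ be the group of sign changes of whole blocks, so that $|G|\le4^t$. Define $U_X$ as the set of points which belong to $GU'$ on $X$ and agree outside $X$ with some $z\in Z$.

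Fix $z\in Z$, and let $g$ be the restriction of $\varphi$ obtained by setting the variables outside $X$ according to $z$. Averaging $g$ over $G$ retains only the terms indexed by even sets. By \eqref{eq:hyp}, the average belongs to $\B(\Delta_X)_+$. It vanishes on $U'$, so it is zero. Hence $g=0$ by Remark~\ref{rem:avg}, and Step~1 gives \eqref{eq:kill}.

\emph{Step 3: induction on the scale.} Let $J=\lceil\log_2k\rceil$. For $0\le j\le J$, let $\mathcal P_j$ be the partition of $[k]$ into consecutive intervals of length $2^j$, the last one possibly shorter. For $\varphi\in\B(\Delta)_+$, consider the statement
\begin{quote}
$(H_j)$\quad $\hp(F)=0$ whenever a union of at most $t-1$ intervals of $\mathcal P_j$ contains at least $2t$ elements of $F$.
\end{quote}
The statement $(H_0)$ is vacuous. Assume $(H_j)$, and let $X$ be a union of at most $t-1$ intervals of $\mathcal P_{j+1}$. We regard $X$ as a union of at most $2t-2$ blocks from $\mathcal P_j$.

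First let $X'$ be the union of exactly $t$ of these blocks. Suppose that $\hp(F)\ne0$ and that $F\cap X'$ is even. Let $n_1\ge\dots\ge n_t$ be the sizes of its intersections with the blocks. By $(H_j)$ and parity, $n_1+\dots+n_{t-1}\le2t-2$. Hence $n_t\le2$ and $|F\cap X'|\le2t$. Thus \eqref{eq:hyp} holds for $X'$. If $\varphi$ vanishes on $U_{X'}$, we obtain \eqref{eq:kill} for $X'$.

Suppose that this has been done for every such $X'$. Let $\hp(F)\ne0$, with $F\cap X$ even. Then $F\cap X$ meets at most $t-1$ blocks, since otherwise some $X'$ would contain at least $2t$ elements of $F$. By $(H_j)$, $|F\cap X|<2t$. Thus \eqref{eq:hyp} holds for $X$. If $\varphi$ vanishes on $U_X$, we obtain \eqref{eq:kill} for $X$. Doing this for all $X$ proves $(H_{j+1})$.

\emph{Step 4: counting.} At scale $j$ there are at most $2^{(J-j-1)(t-1)}$ sets $X$. Each has at most $t2^{j+1}$ elements and gives rise to at most $4^t$ sets $X'\subset X$. By \eqref{eq:UX} and $2^J<2k$, this scale uses at most $C_q|Z|k^{t-1}D\log^2k$ points. These points do not depend on $\varphi$.

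If $\varphi$ vanishes on the points of all $J$ scales, then $(H_J)$ holds, that is, $\varphi\in(\B^k_{2t-1})_+$. By Corollary~\ref{cor:SS}, a further $4k^{t-1}$ points force $\varphi=0$. The total is within the stated bound.
\end{proof}

\subsection{Correlation matrices}\label{sec:prooflower}

\begin{proof}[Proof of Lemma~\ref{lem:far}]
Let $n=u(\Delta)$, and take a sample of size $n$ for which the MLE exists. Consider the matrix of second moments of the vector $(w_S)_{|S|=t}$. Under the empirical distribution it has the form $Y_0Y_0^\top$, with $Y_0\in\R^{K\times n}$. Under the MLE it is a positive definite matrix $\Sigma_0$, because the MLE has full support.

If $S=S'$ or $S\cup S'\in\Delta$, then $w_Sw_{S'}\in\B(\Delta)$. By the likelihood equations, $\Sigma_0-Y_0Y_0^\top$ therefore belongs to the space $\mathcal A$ of symmetric matrices vanishing on the diagonal and on the edges of $G_t(\Delta)$.

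We now let the sample matrix vary. On the non-empty open set of pairs $(Y,A)\in\R^{K\times n}\times\mathcal A$ for which $\Sigma=YY^\top+A$ is positive definite, consider
\[
\Phi(Y,A)=\log\det\Sigma-\tr(YY^\top)=\log\det\Sigma-\tr\Sigma.
\]
On a set $\{\Phi\ge\mathrm{const}\}$, the eigenvalues of $\Sigma$ lie in a compact subinterval of $(0,\infty)$, and $\|Y\|_{\mathrm F}^2=\tr\Sigma$. Such a set is compact, so $\Phi$ attains its maximum.

At a maximizer, differentiation in $Y$ gives $\Sigma^{-1}Y=Y$. Differentiation in $A$ shows that $\Sigma^{-1}$ vanishes at all off-diagonal positions which are not edges. Hence $\Sigma^{-1}A$ has zero diagonal. Put $\Sigma'=YY^\top$. From
\[
I=\Sigma^{-1}YY^\top+\Sigma^{-1}A=\Sigma'+\Sigma^{-1}A
\]
we see that $\Sigma'$ has unit diagonal. So $\Sigma'$ and $\Sigma=\Sigma'+A$ are correlation matrices, and they are equal on the edges.

Since $\Sigma Y=Y$, we have $\tr(\Sigma\Sigma')=\tr\Sigma'=K$. Also $\|\Sigma\|_{\mathrm F}^2\ge K$, and $\|\Sigma'\|_{\mathrm F}^2\ge K^2/n$ because $\Sigma'$ has rank at most $n$. Therefore
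\[
\|\Sigma-\Sigma'\|_{\mathrm F}^2\ge K+\frac{K^2}{n}-2K.\qedhere
\]
\end{proof}

In the next proof, a single relative entropy pays for the corrections made at all levels of accuracy. This is the idea of the entropic descent in~\cite{BIK}.

\begin{proof}[Proof of Lemma~\ref{lem:near}]
Let $\Omega=\{-1,+1\}\times\{-1,+1\}^K$. For a pair of vertices $e=\{v,v'\}$, put $\chi_e(\sigma,y)=\sigma y_vy_{v'}$.

\emph{Step 1: a union bound.} A \emph{record of depth $j$} is a tuple $\rr=(r_1,\dots,r_j)$ of finite, possibly empty, sequences of symbols $(e,s)$, where $e$ is a pair of vertices and $s=\pm1$. Let $|\rr|$ be the total number of its symbols. Define a probability measure on $\Omega$ and a set of pairs by
\[
\nu_\rr\propto\exp\Big(\sum_{l=1}^j2^{-l}\sum_{(e,s)\text{ in }r_l}s\chi_e\Big),\qquad
\cT(\rr)=\{e:|\nu_\rr(\chi_e)|>2^{-j}\}.
\]
There are fewer than $K^2$ symbols, so the sum of $(2K^2)^{-|\rr|}$ over the records of depth $j$ is at most $2^j$. We claim that, with probability at least $1-e^{-K}$, every record of every depth $j\ge1$ with $\cT(\rr)\cap E=\emptyset$ satisfies
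\begin{equation}\label{eq:record}
\beta|\cT(\rr)|\le|\rr|\log(2K^2)+j\log4+K.
\end{equation}
Indeed, if a record violates \eqref{eq:record}, then $\cT(\rr)\cap E=\emptyset$ has probability at most $(2K^2)^{-|\rr|}4^{-j}e^{-K}$. These bounds add up to at most $e^{-K}$. From now on we assume the claimed event.

\emph{Step 2: passing to signs.} Let $\Sigma,\Sigma'$ be correlation matrices which are equal on $E$. Let $\nu$ be the law of the following pair $(\sigma,y)$. The sign $\sigma$ is uniform. The vector $y$ consists of the signs of a centred Gaussian vector, with covariance $\Sigma$ if $\sigma=1$ and $\Sigma'$ otherwise. By Sheppard's arcsine formula,
\[
a(e):=\nu(\chi_e)=\frac1\pi\big(\arcsin\Sigma_e-\arcsin\Sigma'_e\big).
\]
Thus $a$ vanishes on $E$, and $\|\Sigma-\Sigma'\|_{\mathrm F}^2\le2\pi^2\sum_ea(e)^2$.

\emph{Step 3: descent.} We build sequences $r_1,r_2,\dots$ in stages, starting from the uniform measure. At stage $j$, let $\rr$ be the current record of depth $j$. As long as some symbol $(e,s)$ satisfies $s\,(a(e)-\nu_\rr(\chi_e))>2^{-j}$, we append one such symbol to $r_j$. By Hoeffding's lemma, this lowers the relative entropy $\mathrm{KL}(\nu\,\|\,\nu_\rr)$ by
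\[
2^{-j}s\,a(e)-\log\nu_\rr\big(\exp(2^{-j}s\chi_e)\big)\ge2^{-j}s\big(a(e)-\nu_\rr(\chi_e)\big)-\tfrac124^{-j}\ge\tfrac124^{-j}.
\]
The relative entropy is non-negative, and initially it is at most $\log|\Omega|$. So each stage ends, and
\begin{equation}\label{eq:budget}
\sum_{l\ge1}4^{-l}|r_l|\le2\log|\Omega|\le3K.
\end{equation}

Let $\rr_j=(r_1,\dots,r_j)$ be the record at the end of stage $j$. Then $|a(e)-\nu_{\rr_j}(\chi_e)|\le2^{-j}$ for every $e$. Hence $\cT(\rr_j)$ is disjoint from $E$ and contains every $e$ with $|a(e)|>2^{1-j}$. If $a(e)\ne0$, then the least $j$ with $|a(e)|>2^{1-j}$ satisfies $a(e)^2\le16\cdot4^{-j}$. By \eqref{eq:budget}, $\sum_j4^{-j}|\rr_j|=\frac43\sum_l4^{-l}|r_l|\le4K$. Now \eqref{eq:record} gives
\[
\sum_ea(e)^2\le16\sum_{j\ge1}4^{-j}|\cT(\rr_j)|\le\frac{16}{\beta}\Big(4K\log(2K^2)+\frac49\log4+\frac K3\Big),
\]
which completes the proof.
\end{proof}

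\subsection{Other proofs}\label{sec:other}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
We combine the BCH construction of Alon, Babai and Itai~\cite{ABI} with a random assignment of labels and a few random shifts. Call a $t$-element set \emph{light} if it lies in at most $D$ members of $\mathcal F$.

\emph{Step 1: labels.} Let $\F$ be a field of characteristic two with $2k\le|\F|<4k$. Let $b\ge0$ be the least integer with $2^b\binom{k-1}{t-1}\ge D$. Choose a uniformly random injection $\alpha:[k]\to\F\setminus\{0\}$ and, independently, independent uniform vectors $\xi_1,\dots,\xi_k\in\F_2^b$. Put
\[
\lambda_i=(\alpha_i,\alpha_i^3,\dots,\alpha_i^{2t-3},\xi_i)\in\Lambda:=\F^{t-1}\times\F_2^b.
\]
For $t=1$ this means $\lambda_i=\xi_i$. By the choice of $b$, we have $|\Lambda|\le C_t(k^{t-1}+D)$. We say that $F\subset[k]$ \emph{survives} if $\sum_{i\in F}\lambda_i=0$.

Consider a non-empty set of at most $2t-2$ non-zero elements of $\F$. Its power sums of degrees $1,3,\dots,2t-3$ cannot all vanish. Otherwise, by squaring, all its power sums of degrees $1,2,\dots,2t-2$ would vanish, contradicting the non-singularity of the Vandermonde matrix. This has two consequences.
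\begin{itemize}
\item No set $F$ with $1\le|F|\le2t-2$ survives.
\item Two distinct $t$-element subsets of $\F\setminus\{0\}$ with the same power sums of degrees $1,3,\dots,2t-3$ are disjoint, since their symmetric difference must have $2t$ elements.
\end{itemize}
In particular, if $|S|=t$, then the sets $F\setminus S$ are pairwise disjoint as $F$ runs over the surviving $2t$-element supersets of $S$.

\emph{Step 2: few survivors.} Fix a light set $S$ and members $F_1,\dots,F_\ell\supset S$ of $\mathcal F$ such that the sets $F_i\setminus S$ are pairwise disjoint. Reveal the labels on $S$, and then on $F_1\setminus S$, $F_2\setminus S$, and so on.

At each step, $\alpha(F_i\setminus S)$ is a uniform $t$-element subset of the $M\ge k$ unused non-zero elements of $\F$. The subsets having the power sums required for survival are pairwise disjoint. Their proportion is therefore at most
\[
\frac{M/t}{\binom Mt}=\binom{M-1}{t-1}^{-1}\le\binom{k-1}{t-1}^{-1}.
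\]
Independently, the sum of the $\xi$-coordinates takes the required value with probability $2^{-b}$. So each $F_i$ survives with conditional probability at most $1/D$.

It follows that $S$ lies in at least $\ell$ surviving members of $\mathcal F$ with probability at most $(D^\ell/\ell!)D^{-\ell}=1/\ell!$. Take $\ell=\lceil t\log_2k\rceil+2$, so that $\ell!\ge2^{\ell-1}>k^t$. By a union bound, we can fix labels for which every light set lies in fewer than $\ell$ surviving members of $\mathcal F$.

\emph{Step 3: shifts.} Let $R=\lceil4\ell^2/\varepsilon^2\rceil$, and let $y_1,\dots,y_R$ be independent uniform points of $\X$. Let $\mu$ be the law of the coordinatewise product
\[
y_j\cdot\big(\chi(\lambda_i)\big)_{i\in[k]},
\]
where $j$ is uniform in $[R]$ and $\chi$ is an independent uniform character of the additive group $\Lambda$. The support of $\mu$ has at most $R|\Lambda|$ points, as required. If $F$ does not survive, then $\mu(w_F)=0$. This proves the first property. If $F$ survives, then $\mu(w_F)=R^{-1}\sum_jw_F(y_j)$.

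Fix a light set $S$, and signs $s_F$ for the surviving members $F\supset S$ of $\mathcal F$. The sets $F\setminus S$ are non-empty and pairwise disjoint, so the variables $w_F(y_j)$ are independent uniform signs. There are at most $\ell R$ of them. By Hoeffding's inequality,
\[
\mathbb P\Big(\sum_Fs_F\,\mu(w_F)>\varepsilon\Big)\le\exp\Big(-\frac{\varepsilon^2R}{2\ell}\Big)\le e^{-2\ell}.
\]
There are at most $k^t2^\ell\le4^\ell$ choices of $S$ and the signs, and $4^\ell e^{-2\ell}<1$. Hence some choice of $y_1,\dots,y_R$ gives the second property.
\end{proof}

\end{document}
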